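# The Exact Constant of Logarithmic Regret in Strongly Convex Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized loss minimization is often solved by playing a repeated game against strongly convex losses. Shalev-Shwartz and Singer showed that mirror descent has regret at most $(L/\sigma)(1+\log T)$ in this game. We describe a single algorithm that keeps this guarantee and also has regret at most $(\kappa+o(1))\log T$, where $\kappa$ is a constant determined by the class of losses. For twice continuously differentiable classes we prove a matching lower bound under a nondegeneracy condition, so that $\kappa$ is the exact minimax constant. It can be smaller than the known constants by an unbounded factor. It can also exceed the corresponding constant for i.i.d. losses by a factor linear in the dimension. As an application we determine how the minimax constant of regularized logistic regression depends on a small regularization parameter.

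## 1 Introduction

On round $t$ of a convex repeated game, a predictor picks $w_t$ in a convex set $S\subset\mathbb R^n$ and an opponent picks a loss $g_t$ from a class $\mathcal G$. The predictor is judged by its regret,

$$\mathrm{Reg}_T=\max_{u\in S}\mathrm{Reg}_T(u),\qquad \mathrm{Reg}_T(u)=\sum_{t=1}^T\big(g_t(w_t)-g_t(u)\big).$$

Let $\mathcal R_T(\mathcal G)$ be the smallest worst-case expected regret of a possibly randomized predictor that knows $\mathcal G$ and $T$.

Suppose that the losses are $\sigma$-strongly convex with respect to a strongly convex function $f$, and that their subgradients satisfy $\frac12\|\lambda\|_\star^2\le L$. The main theorem of Shalev-Shwartz and Singer [14] gives $\mathrm{Reg}_T\le(L/\sigma)(1+\log T)$. The coefficient $L/\sigma$ is optimal in the Euclidean game in which only the subgradients at the played points are restricted [2]; see [11] for a recent refinement. It need not be optimal for a given class of losses. Composite methods remove the gradient of the regularizer from $L$ [5], and $\alpha$-exp-concave losses admit a coefficient of order $n/\alpha$ [7]. Exact constants are known for particular games, such as the square loss [10, 17] and the log-loss with predictions outside the model [15]. We know of no earlier exact result for general classes.

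We replace $L/\sigma$ with the following quantity, stated here for smooth losses:

$$\kappa=\max_{w\in S}\ \lim_{T\to\infty}\frac1{2\log T}\ \max_{P_1,\dots,P_T}\ \sum_{t=1}^T\operatorname{tr}\Big[\Big(\sum_{s\le t}\mathbb E_{P_s}\nabla^2g(w)\Big)^{-1}\operatorname{Cov}_{P_t}\nabla g(w)\Big].$$

Each $P_t$ ranges over the distributions on $\mathcal G$ whose expected loss is minimized at $w$. Our algorithm does not know $\mathcal G$ or $T$. It satisfies the bound of [14] for every $T$, and its regret is at most $(\kappa+o(1))\log T$ (Thm. 1). Under a nondegeneracy condition, no predictor has a smaller leading constant (Thm. 2 and Corollary 1).

For smooth classes, $\kappa$ is no larger than any of the coefficients above, and for bounded losses it grows at most like $\sqrt L$. One might expect a single distribution to suffice in the formula, but this restriction can lose a factor of about $n/2$ (Thm. 3).

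The upper bound also covers nonsmooth losses and active constraints. The lower bound needs smoothness and a nondegenerate interior point, and we do not claim that $\kappa$ is exact without these conditions.

Sec. 2 defines $\kappa$ in general. Sec. 3 gives the algorithm and both bounds, and Sec. 4 applies them to regularized loss minimization.

## 2 Mathematical Background

We write $|v|$ for the Euclidean norm, $|v|_A^2=v^\top Av$, and $[t]=\{1,\dots,t\}$. For matrices, $|A|$ is the operator norm and $|A|_1$ is the trace norm. We often use

$$|\operatorname{tr}(AB)|\le|A|\,|B|_1,\qquad |A^{-1}-B^{-1}|\le|A^{-1}|\,|A-B|\,|B^{-1}|.$$

The set $S$ is compact and convex with nonempty interior. A lower-dimensional set is viewed inside its affine hull. The function $f$ is differentiable, and its Bregman divergence satisfies $B_f(u\|w)\ge\frac12\|u-w\|^2$ for a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. At each $w\in S$, each $g\in\mathcal G$ has a selected subgradient $\lambda_g(w)$ such that

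$$D_g(u,w):=g(u)-g(w)-\langle\lambda_g(w),u-w\rangle\ge\sigma B_f(u\|w)\quad(u\in S),\qquad \tfrac12\|\lambda_g(w)\|_\star^2\le L.$$

These are the hypotheses of [14], with the subgradient bound imposed on all of $S$, as in both applications of that paper.

Fix $\mu,G>0$ with $\sigma\|v\|^2\ge\mu|v|^2$ and $|\lambda_g(w)|\le G$. Then

$$D_g(u,w)\ge\tfrac\mu2|u-w|^2.\tag{1}$$

Adding Eq. (1) to its version with $u$ and $w$ exchanged shows that $S$ has diameter at most $2G/\mu$.

The predictor may also query a symmetric matrix $H_g(w)$ satisfying

$$\mu I\preceq H_g(w)\preceq\beta I,\qquad D_g(u,w)\ge\tfrac12|u-w|^2_{H_g(w)}-\omega(|u-w|)\,|u-w|^2.\tag{2}$$

Here $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. This places no further restriction on the losses, because $H_g=\mu I$ always qualifies. If $f\in C^2(S)$, so does $H_g=\sigma\nabla^2f$.

We call $\mathcal G$ **smooth** if it is a compact subset of $C^2(S)$. In that case we always take $\lambda_g=\nabla g$ and $H_g=\nabla^2g$, and we let $\omega$ be a common modulus of continuity of the Hessians.

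**Definition 1** *Let $J$ be the closure of the set of triples $(w',\lambda_g(w'),H_g(w'))$ with $g\in\mathcal G$ and $w'\in S$. A distribution of $(w',\lambda,H)\in J$ is **$\epsilon$-balanced at $w$** if*

$$\mathbb E|w'-w|\le\epsilon\qquad\text{and}\qquad\langle\mathbb E\lambda,w-v\rangle\le\epsilon\ \text{ for all }v\in S.$$

*Its **pair** is $(\mathbb EH,\operatorname{Cov}\lambda)$. When $\epsilon=0$ we say that it is balanced.*

For a smooth class, being balanced at $w$ is the optimality condition of $w$ for the expected loss.

**Definition 2** *The **value** of a sequence of pairs $(\bar H_t,\bar\Sigma_t)_{t\in[T]}$ is*

$$\frac12\sum_{t=1}^T\operatorname{tr}(\bar A_t^{-1}\bar\Sigma_t),\qquad\bar A_t=\bar H_1+\dots+\bar H_t.$$

*Let $\Gamma_T(w,\epsilon)$ be the largest value obtained from distributions that are $\epsilon$-balanced at $w$, or $0$ if there are none. Set*

$$\kappa(w,\epsilon)=\lim_{T\to\infty}\frac{\Gamma_T(w,\epsilon)}{\log T},\qquad\kappa_\epsilon=\max_{w\in S}\kappa(w,\epsilon),\qquad\kappa(w)=\kappa(w,0),\qquad\kappa=\kappa_0.$$

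Unless stated otherwise, $C$ denotes a positive constant that depends only on $\mu,\beta,G$ and $L/\sigma$. It may change from line to line. The next lemma is proved in Appendix A.

**Lemma 1** *The maxima and the limit in Definition 2 exist, and $|\Gamma_T(w,\epsilon)-\kappa(w,\epsilon)\log T|\le C$. The function $\kappa(w,\epsilon)$ is jointly upper semicontinuous, and $\kappa_\epsilon\downarrow\kappa$ as $\epsilon\downarrow0$.*

**Example 1** *If $H_g(w)$ is continuous in $w$ and does not depend on $g$, then $\kappa(w)$ is the largest $\frac12\operatorname{tr}(\bar H^{-1}\bar\Sigma)$ over balanced distributions. For the losses $\frac12|w-x|^2$ with $w,x$ in the unit ball, this gives $\kappa(w)=\frac12(1-|w|^2)$.*

Finally, $\operatorname{tr}(\bar A_t^{-1}\bar H_t)\le\log\det\bar A_t-\log\det\bar A_{t-1}$ for $t\ge2$, by concavity of $\log\det$. As in [7], this yields

$$\sum_{t=1}^T\operatorname{tr}(\bar A_t^{-1}\bar H_t)\le n\big(1+\log(\beta T/\mu)\big).\tag{3}$$

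## 3 An Algorithm that Attains the Constant $\kappa$

Divide time into blocks $\{j^2,\dots,(j+1)^2-1\}$, $j\ge1$. The predictor averages four advisors. Advisor $x$ is the algorithm of [14]. Advisor $y$ takes Newton steps and is responsible for the constant $\kappa$. Advisors $z$ and $z'$ make the regret negative unless all late blocks are nearly balanced at a common point.

- **Parameters:** $f,\sigma,L,\mu,G$. Put $\eta=\mu/(8G^2)$ and $\delta=\eta L/(24\sigma)$.
- **Initialize:** $x_1=z_1=z_1'=\hat y_0\in S$ and $A_0=\mu I$. The weights are $W^x=1$ and $W^y=W^z=W^{z'}=0$.
- **For** $t=1,2,\dots$
  - Add $\delta/(t(t+1))$ to each weight.
  - Let $m_t$ be the mean of the earlier vectors $\lambda_i$ in the current block, or $0$ if there are none.
  - Set $y_t=\operatorname{argmin}_{v\in S}\ \langle m_t,v\rangle+\frac12|v-\hat y_{t-1}|^2_{A_{t-1}}$.
  - **Play** $w_t=\sum_aW^aa_t/\sum_aW^a$, where $a$ ranges over $x,y,z,z'$.
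  - **Receive** $g_t$. Put $\lambda_t=\lambda_{g_t}(w_t)$, $H_t=H_{g_t}(w_t)$, and
  $$q_t(v)=\langle\lambda_t,v-w_t\rangle+\tfrac12|v-w_t|^2_{H_t},\qquad p_t(v)=\langle\lambda_t,v-w_t\rangle+\tfrac\mu8|v-w_t|^2.$$
  - **Update:**
    1. Multiply each $W^a$ by $1+\eta\langle\lambda_t,w_t-a_t\rangle$.
    2. Set $x_{t+1}=\operatorname{argmin}_{v\in S}\ \langle\lambda_{g_t}(x_t),v\rangle+\sigma tB_f(v\|x_t)$.
    3. Set $\hat y_t=\operatorname{argmin}_{v\in S}\ q_t(v)+\frac12|v-\hat y_{t-1}|^2_{A_{t-1}}$ and $A_t=A_{t-1}+H_t$.
    4. Let $z_{t+1}$ be the Euclidean projection of $z_t-\frac4{\mu t}\nabla p_t(z_t)$ onto $S$.
    5. Update $z'$ in the same way with step $4/(\mu r)$, where $r$ is the position of $t$ in its block.

A round uses two subgradients, one curvature matrix and five projections.

The components are known. The weights follow Prod [3], with a prior that favors a benchmark [13] and a small replenishment in the spirit of [9]. Feeding quadratic surrogates to the advisors, and paying for aggregation with curvature, are ideas from [18, 19]. Advisor $y$ is an optimistic version [4, 12] of an online Newton method [7]. The use of negative regret on atypical sequences has a precedent for the log-loss [15].

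### 3.1 Analysis

We use one result of [14], which is the last display in the proof of its Theorem 1. Under the hypotheses of Sec. 2, the iterates of step 2 satisfy

$$\sum_{t=1}^T\big(g_t(x_t)-g_t(u)\big)\le\frac L\sigma\sum_{t=1}^T\frac1t\qquad(u\in S).\tag{4}$$

**Lemma 2** *For every advisor $a$ and all $1\le s\le t$,*

$$\sum_{i=s}^t\langle\lambda_i,w_i-a_i\rangle\le\frac\mu8\sum_{i=s}^t|w_i-a_i|^2+C\log(2s).\tag{5}$$

*For $a=x$ and $s=1$, the last term can be replaced by $L/(6\sigma)$. Moreover, if $K$ is either $[t]$ or a block ending at $t$, then for all $v\in S$,*

$$\sum_{i\in K}\langle\lambda_i,w_i-v\rangle\le\frac\mu8\sum_{i\in K}|w_i-v|^2+C\log(2t).\tag{6}$$

**Proof** Put $r_i=\langle\lambda_i,w_i-a_i\rangle$. The diameter bound gives $|\eta r_i|\le1/4$, so the weights stay positive. Step 1 preserves the total weight, by the definition of $w_i$. The total therefore never exceeds $1+4\delta$.

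When $w_s$ is played, $W^a\ge\delta/(s(s+1))$. Hence

$$\sum_{i=s}^t\log(1+\eta r_i)\le\log\frac{(1+4\delta)s(s+1)}\delta.$$

For $a=x$ and $s=1$ the right-hand side can be replaced by $\log(1+4\delta)\le\eta L/(6\sigma)$. The first two claims now follow from $\log(1+\eta r_i)\ge\eta r_i-\eta^2r_i^2$ and $\eta r_i^2\le\frac\mu8|w_i-a_i|^2$.

For the last claim take $a=z$ or $a=z'$, according to $K$. Eq. (5) gives $-\sum_Kp_i(a_i)\le C\log(2t)$. The functions $p_i$ are $\mu/4$-strongly convex and have bounded gradients. The Euclidean case of Eq. (4) thus gives $\sum_K(p_i(a_i)-p_i(v))\le C\log(2t)$. The sum of these two inequalities is Eq. (6). ■

Fix $u\in S$ and define

$$\Delta_t=\tfrac12|u-\hat y_t|^2_{A_t},\qquad\gamma_t=\tfrac12|\lambda_t-m_t|^2_{A_t^{-1}},\qquad V_t=\sum_{i\le t}\big(|w_i-u|^2+|y_i-u|^2\big),$$

$$\rho_t=\tfrac12|u-w_t|^2_{H_t}-\tfrac12|y_t-w_t|^2_{H_t}+\tfrac\mu4|y_t-w_t|^2.$$

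Note that $0\le\gamma_t\le C/t$.

**Lemma 3** *We have $|y_t-\hat y_t|+|y_{t+1}-y_t|\le C/t$. For all $0\le s<t$,*

$$\sum_{i=s+1}^t\langle\lambda_i,w_i-u\rangle\le\Delta_s+C\log(2s+2)+\sum_{i=s+1}^t(\gamma_i+\rho_i).\tag{7}$$

**Proof** Both $y_t$ and $\hat y_t$ minimize a $C$-Lipschitz function plus $\frac12|v-\hat y_{t-1}|^2_{A_{t-1}}$, and $A_{t-1}\succeq\mu tI$. Comparison with $v=\hat y_{t-1}$ shows that both lie within $C/t$ of $\hat y_{t-1}$. This proves the first claim.

Let $F(v)=q_i(v)+\frac12|v-\hat y_{i-1}|^2_{A_{i-1}}$. This quadratic has Hessian $A_i$ and is minimized over $S$ at $\hat y_i$. Therefore

$$q_i(u)+\Delta_{i-1}=F(u)\ge F(\hat y_i)+\Delta_i.$$

Write $\nabla F(y_i)=[m_i+A_{i-1}(y_i-\hat y_{i-1})]+h$, where $h=\lambda_i-m_i+H_i(y_i-w_i)$. By the optimality of $y_i$, the bracket has a nonnegative inner product with $\hat y_i-y_i$. Thus

$$F(\hat y_i)\ge F(y_i)+\langle h,\hat y_i-y_i\rangle+\tfrac12|\hat y_i-y_i|^2_{A_i}\ge q_i(y_i)-\tfrac12|h|^2_{A_i^{-1}}.$$

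Expanding the last square gives

$$\tfrac12|h|^2_{A_i^{-1}}\le\gamma_i+C|y_i-w_i|/i\le\gamma_i+\tfrac\mu8|y_i-w_i|^2+C/i^2.$$

We combine the three displays and substitute the definition of $q_i$:

$$\langle\lambda_i,y_i-u\rangle\le\Delta_{i-1}-\Delta_i+\gamma_i+\rho_i-\tfrac\mu8|y_i-w_i|^2+C/i^2.$$

Summing over $i$ and adding Eq. (5) for $a=y$ proves Eq. (7). ■

**Lemma 4** *There is a constant $c>0$, depending only on $\mu$ and $\beta$, such that $\mathrm{Reg}_t(u)\le C\log(2t)-cV_t$ for all $t$.*

**Proof** Let $\theta=\mu/(8\beta)$. We have $\rho_i\le\frac\beta2|w_i-u|^2-\frac\mu4|y_i-w_i|^2$. Add $\theta$ times Eq. (7) with $s=0$ to $1-\theta$ times Eq. (6) with $K=[t]$ and $v=u$. Eq. (1) then gives

$$\mathrm{Reg}_t(u)\le C\log(2t)-\frac\mu4\sum_{i\le t}|w_i-u|^2-\frac{\theta\mu}4\sum_{i\le t}|y_i-w_i|^2.$$

The claim follows because $|y_i-u|^2\le2|y_i-w_i|^2+2|w_i-u|^2$. ■

**Theorem 1** *For every sequence of losses from $\mathcal G$, the algorithm has both of the following guarantees.*

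1. *For all $T\ge1$, $\ \mathrm{Reg}_T\le\frac L\sigma(1+\log T)$.*
2. *For all $T\ge3$ and $\epsilon\in(0,1/2]$,*
$$\mathrm{Reg}_T\le\big(\kappa_\epsilon+C\omega(\epsilon)\big)\log T+C\log\frac{\log T}\epsilon.$$

*In particular, $\mathrm{Reg}_T\le(\kappa+o(1))\log T$, uniformly over the sequences.*

**Proof** By Lemma 2 and Eq. (1), the predictor loses at most $L/(6\sigma)$ more than advisor $x$. For $T\ge2$ we have $1+\log T-\sum_{t\le T}1/t\ge\log2-\frac12>\frac16$. For $T=1$ we have $w_1=x_1$. Part 1 therefore follows from Eq. (4).

For part 2, let $u$ be a best comparator. We may assume that $\mathrm{Reg}_T(u)\ge0$. Lemma 4 then gives

$$V_T\le C\log T.\tag{8}$$

Put $\ell=\epsilon^{-1}\log T$, so that $\ell\ge\max\{2,1/\epsilon,\log T\}$. Let $T_0=\lceil\ell^k\rceil$ and $T_1=\lceil\ell^{k'}\rceil$. The constant $k\ge2$ is fixed by Steps 2 and 3 below, and then $k'>k$ is fixed by Step 1. If $T\le4T_1$, Lemma 4 already gives $\mathrm{Reg}_T\le C\log\ell$. Assume that $T>4T_1$.

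*Step 1: choosing a starting round.* We claim that some $s\in(T_0,T_1]$ satisfies

$$2\beta s(V_s-V_{s-1})\le c(1+V_s).$$

Otherwise $\log(1+V_t)-\log(1+V_{t-1})\ge c/(2\beta t)$ throughout this range. Summing gives $\log(1+V_T)\ge\frac c{2\beta}((k'-k)\log\ell-1)$. This contradicts Eq. (8) when $k'-k$ is a large enough constant.

For this $s$, the first claim of Lemma 3 gives $\Delta_s\le2\beta s|y_s-u|^2+C\le cV_s+C$. By Lemma 4, $\mathrm{Reg}_s(u)+\Delta_s\le C\log\ell$. Eq. (7) now yields

$$\mathrm{Reg}_T\le C\log\ell+\sum_{t=s+1}^T\big(\rho_t-D_{g_t}(u,w_t)\big)+\sum_{t=s+1}^T\gamma_t.\tag{9}$$

*Step 2: the error of the quadratic models.* Fix $t\in(s,T]$ and let $d=|y_t-u|$. Since $|y_{i+1}-y_i|\le C/i$ and $d$ is bounded, at least $dt/C$ indices $i\in[t/2,t]$ satisfy $|y_i-u|\ge d/2$. By Eq. (8), $d^3\le C\log T/t$. For large $k$ this gives $d\le\theta\epsilon$, where $\theta=\mu/(8\beta)\le1/8$.

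Let $e=|w_t-u|$. If $d\le\theta e$, then convexity of $|\cdot|^2_{H_t}$ and Eq. (1) give

$$\rho_t\le\beta de+\tfrac\mu4(d+e)^2\le\big(\tfrac18+\tfrac{81}{256}\big)\mu e^2\le D_{g_t}(u,w_t).$$

Otherwise $e\le\epsilon$, and Eq. (2) gives

$$\rho_t\le\tfrac12|u-w_t|^2_{H_t}\le D_{g_t}(u,w_t)+\omega(\epsilon)e^2.$$

The first sum in Eq. (9) is therefore at most $\omega(\epsilon)V_T\le C\omega(\epsilon)\log T$.

*Step 3: late blocks are nearly balanced.* Let $K\subset(s,T]$ be a block. Its length $N$ is at least $\ell^{k/2}$. Put $\xi=(\log T/N)^{1/4}\le1$, and let $\bar\lambda$ be the mean of $\lambda_t$ over $K$. Eq. (8) gives

$$\frac1N\sum_K|w_t-u|^2\le C\xi^4,\qquad\frac1N\sum_K|w_t-u|\le C\xi^2.$$

For $v\in S$, apply Eq. (6) at $v'=u+\xi(v-u)$. We obtain

$$\xi\langle\bar\lambda,u-v\rangle=\frac1N\sum_K\langle\lambda_t,w_t-v'\rangle-\frac1N\sum_K\langle\lambda_t,w_t-u\rangle\le C\xi^2.$$

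For large $k$ we have $C\xi\le\epsilon$. The empirical distribution of $(w_t,\lambda_t,H_t)$ over $K$ is then $\epsilon$-balanced at $u$.

*Step 4: the main term.* Since $T>4T_1$, at least one complete block lies in $(s,T]$. Let $t_1$ be the first round of the first such block. For $t$ in any such block, let $(\bar H_t,\bar\Sigma_t)$ be the pair of the empirical distribution of that block. For all other $t\in[T]$, use any one of these pairs. By Step 3, this sequence has value at most $\Gamma_T(u,\epsilon)$.

Consider such a block $K$ starting at $j^2$, so that $N=2j+1$. For $i,t\in K$ we have $|A_i-\bar A_t|\le C(t_1+j)$, and hence

$$|A_i^{-1}-\bar A_t^{-1}|\le C(t_1+j)/j^4.$$

Let $d_r$ be the value of $\lambda_i-m_i$ on the $r$th round of $K$. The update formula for a sample covariance gives $\sum_r\frac{r-1}rd_rd_r^\top=N\bar\Sigma_t$. Thus $|\sum_rd_rd_r^\top-N\bar\Sigma_t|_1\le C\log(2j)$. Together these estimates give

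$$\sum_{t\in K}\gamma_t\le\frac12\sum_{t\in K}\operatorname{tr}(\bar A_t^{-1}\bar\Sigma_t)+\frac{C(t_1+j)}{j^3}+\frac{C\log(2j)}{j^2}.$$

The errors sum to at most $C$ over $j\ge\sqrt{t_1}$. At most two partial blocks remain, and they contribute at most $C$ because $\gamma_t\le C/t$. By Lemma 1,

$$\sum_{t=s+1}^T\gamma_t\le\Gamma_T(u,\epsilon)+C\le\kappa_\epsilon\log T+C.$$

Substituting in Eq. (9) proves part 2. The final assertion follows from Lemma 1 with $\epsilon=1/\log T$. ■

### 3.2 A matching lower bound

In this subsection $\mathcal G$ is smooth, and constants may also depend on $\mathcal G$ and on the point $w^\circ$ below. Write $\zeta=\epsilon+\omega(\epsilon)$.

**Definition 3** *An interior point $w^\circ$ of $S$ is **regular** if $0$ is an interior point of the convex hull of $\{\nabla g(w^\circ):g\in\mathcal G\}$.*

Near a regular point, an approximately balanced distribution can be made exactly balanced. The proof is in Appendix A.

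**Lemma 5** *Let $w^\circ$ be regular. There is $r>0$ with the following property. If $|w-w^\circ|\le r$ and $P$ is $\epsilon$-balanced at $w$, then some finitely supported distribution $Q$ on $\mathcal G$ has $\mathbb E_Q\nabla g(w)=0$, and its pair at $w$ is within $C\zeta$ of the pair of $P$.*

Our opponent lets the minimizer of the conditional expected loss move as a martingale. An opponent of this kind is used for the square loss in [1].

**Theorem 2** *If $w^\circ$ is regular, then for all sufficiently small $\epsilon>0$ and all $T\ge3$,*

$$\mathcal R_T(\mathcal G)\ge\big(\kappa(w^\circ)-C\zeta\big)\log T-C\log(1/\epsilon).$$

**Proof** Let $P_1,\dots,P_T$ attain $\Gamma_T(w^\circ,0)$, with pairs $(\bar H_t,\bar\Sigma_t)$. Since $w^\circ$ is interior, each $P_t$ has mean gradient zero. It is therefore $2\epsilon$-balanced at every point within $2\epsilon$ of $w^\circ$. Put $B_t=\epsilon^{-3}I+\bar A_t$ and $v_1=w^\circ$.

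On round $t$ the opponent applies Lemma 5 to $P_t$ at $v_t$, and draws $g_t$ from the resulting distribution. In this proof $\lambda_t$ and $H_t$ denote the gradient and Hessian of $g_t$ at $v_t$. Set

$$\chi_t=\mathbf 1\{|v_t-w^\circ|\le\epsilon\},\qquad d_t=\chi_tB_t^{-1}\lambda_t,\qquad v_{t+1}=v_t-d_t.$$

For small $\epsilon$ we have $|d_t|\le G/(\epsilon^{-3}+\mu t)\le\epsilon$. Thus $|v_t-w^\circ|\le2\epsilon$ always, and the construction is well defined.

The $d_t$ are martingale differences, so $\mathbb E|v_t-w^\circ|^2\le G^2\epsilon^3/\mu$. It follows that $\Pr(\chi_t=0)\le C\epsilon$.

Given the past, $v_t$ minimizes the expected value of $g_t$. Every predictor therefore has $\mathbb Eg_t(w_t)\ge\mathbb Eg_t(v_t)$. Take $u=v_{T+1}$, so that $v_t-u=\sum_{i\ge t}d_i$. Taylor's theorem gives

$$g_t(v_t)-g_t(u)\ge\langle\lambda_t,v_t-u\rangle-\tfrac12|v_t-u|^2_{H_t}-\omega(4\epsilon)|v_t-u|^2.$$

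On expanding $v_t-u$, all cross terms have expectation zero. Exchanging the order of summation, we get

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t=1}^T\mathbb E\Big[\langle\lambda_t,d_t\rangle-\tfrac12|d_t|^2_{H_1+\dots+H_t}-\omega(4\epsilon)\,t\,|d_t|^2\Big].\tag{10}$$

The conditional mean of $H_t$ is within $C\zeta$ of $\bar H_t$. Orthogonality of martingale differences in the Frobenius norm then gives $\mathbb E|H_1+\dots+H_t-\bar A_t|\le C(\sqrt t+\zeta t)$. We also have $\bar A_t\preceq B_t$, $|d_t|\le C/t$, and

$$\langle\lambda_t,d_t\rangle=|d_t|^2_{B_t}=\chi_t|\lambda_t|^2_{B_t^{-1}}.$$

Finally, the conditional covariance of $\lambda_t$ is within $C\zeta$ of $\bar\Sigma_t$. Hence the $t$th summand of Eq. (10) is at least

$$\tfrac12\operatorname{tr}(B_t^{-1}\bar\Sigma_t)-C\big(t^{-3/2}+\zeta/t\big).$$

Since $|B_t^{-1}-\bar A_t^{-1}|\le C\min\{1/t,\epsilon^{-3}/t^2\}$, replacing $B_t$ by $\bar A_t$ changes the sum by at most $C\log(1/\epsilon)$. Lemma 1 completes the proof. ■

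**Corollary 1** *Let $\mathcal G$ be smooth.*

1. *If $\kappa$ is the supremum of $\kappa(w)$ over regular points, then $\mathcal R_T(\mathcal G)=(\kappa+o(1))\log T$.*
2. *If every maximizer of $\kappa(w)$ is regular and the Hessians are uniformly Hölder continuous, then $\mathcal R_T(\mathcal G)=\kappa\log T+O(\log\log T)$.*
3. *Suppose only that every mixture of losses in $\mathcal G$ is minimized in the interior of $S$. Let $\mathcal G^\tau=\{g+\langle b,\cdot\rangle:g\in\mathcal G,\ |b|\le\tau\}$. Then part 1 applies to $\mathcal G^\tau$ for all but countably many sufficiently small $\tau>0$.*

*In each case the algorithm of Sec. 3 attains the stated upper bound.*

**Proof** Part 1 follows from Theorems 1 and 2.

For part 2, upper semicontinuity shows that the maximizers of $\kappa(\cdot)$ form a compact set, and that maximizers of $\kappa(\cdot,\epsilon)$ approach this set as $\epsilon\to0$. Cover the set by finitely many open balls given by Lemma 5. Inside these balls, each $\epsilon$-balanced pair can be replaced by a balanced pair. This changes the $t$th term of the value by at most $C\zeta/t$. Thus $\kappa_\epsilon\le\kappa+C\zeta$ for small $\epsilon$. In both theorems, take $\epsilon$ to be a negative power of $\log T$ for which $\zeta=O(1/\log T)$.

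For part 3, the minimizers of mixtures form a compact subset of the interior. A linear term of norm at most $\tau$ moves a minimizer by at most $\tau/\mu$, so they stay interior for small $\tau$. If $\tau'<\tau$, every point with a balanced distribution for $\mathcal G^{\tau'}$ is then regular for $\mathcal G^\tau$. The hypothesis of part 1 therefore holds at every continuity point of the nondecreasing function $\tau\mapsto\kappa(\mathcal G^\tau)$. ■

The order of the remainder in part 2 cannot be reduced in general. The class in Example 1 satisfies its hypotheses and has minimax regret $\frac12(\log T-\log\log T)+O(1)$ [17].

The quantity $\frac12\operatorname{tr}(\bar H^{-1}\bar\Sigma)$ is the classical constant in the excess risk of empirical minimization on i.i.d. data [16]. Its scalar form also appears in lower bounds for plug-in codes [6]. Let $\kappa_{\rm iid}$ be its maximum over all balanced distributions. The next theorem, proved in Appendix B, shows why Definition 2 needs sequences of distributions.

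**Theorem 3** *We always have $\kappa_{\rm iid}\le\kappa\le n\kappa_{\rm iid}$. For every $n$ and every $\epsilon>0$, there is a smooth class of $2n$ losses with*

$$\kappa_{\rm iid}\le\frac12+\epsilon\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathcal R_T(\mathcal G)}{\log T}\ge\frac n4-\epsilon.$$

## 4 Regularized Loss Minimization

We first compare $\kappa$ with the earlier coefficients. Parts 1 to 3 below correspond to [14], [5] and [7]. Part 4 shows that the dependence on the Lipschitz constant $\sqrt{2L}$ is only linear for bounded losses.

**Lemma 6** *Suppose that $f\in C^2(S)$ and $H_g(w)\succeq\sigma\nabla^2f(w)$, or that $\mathcal G$ is smooth.*

1. *$\kappa\le L/\sigma$.*
2. *If $\|\lambda_g(w)-\sigma\nabla f(w)\|_\star\le R$ for all $g$ and $w$, then $\kappa\le R^2/(2\sigma)$.*
3. *If $\mathcal G$ is smooth and its members are $\alpha$-exp-concave, then $\kappa\le n/(2\alpha)$.*
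4. *If the losses are nonnegative on $S$ and at most $B$ on a $\|\cdot\|$-ball of radius $r$ contained in $S$, then $\kappa\le B\sqrt{2L}/(2\sigma r)$.*

**Proof** Under either hypothesis $v^\top H_g(w)v\ge\sigma\|v\|^2$, so $|\lambda|^2_{\bar A_t^{-1}}\le\|\lambda\|_\star^2/(\sigma t)$. For any fixed vector $b$, it follows that

$$\operatorname{tr}(\bar A_t^{-1}\bar\Sigma_t)\le\mathbb E\|\lambda-b\|_\star^2/(\sigma t).$$

Taking $b=0$ and $b=\sigma\nabla f(w)$ proves parts 1 and 2. Exp-concavity gives $\lambda\lambda^\top\preceq H/\alpha$, so part 3 follows from Eq. (3).

For part 4, let $v_0$ be the center of the ball. Maximizing the subgradient inequality over the ball gives $r\|\lambda\|_\star\le B+\langle\lambda,w'-v_0\rangle$ on $J$. Under a balanced distribution the last term has nonpositive mean. Hence $\mathbb E\|\lambda\|_\star\le B/r$ and $\mathbb E\|\lambda\|_\star^2\le B\sqrt{2L}/r$. ■

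**Example 2** *On $S=[0,1]$, consider the regularized hinge losses $\frac12w^2+\max\{0,1-xw\}$ with $x\in\{-1,M\}$ and $M\ge2$. The coefficients $L/\sigma$, $R^2/(2\sigma)$ and $1/\alpha$ are all of order $M^2$. Part 4, with $B=5/2$ and $r=1/2$, gives $\kappa\le5M/2$.*

We next consider logistic regression with Euclidean regularization. Labels are absorbed into the instances, and $w_t$ is chosen before the instance is seen. Let $\mathcal G_\sigma$ consist of the losses

$$g_x(w)=\tfrac\sigma2|w|^2+\log\big(1+e^{-\langle w,x\rangle}\big),\qquad|x|\le1.$$

Take $S$ to be the ball of radius $1/\sigma$, which contains the unconstrained minimizer of every mixture. The three earlier coefficients are all at least of order $1/\sigma$ for this class.

**Corollary 2** *Fix $n\ge2$ and let $c_0=\max_m m/(1+e^m)\approx0.278$. As $\sigma\to0$, both the lower and the upper limit in $T$ of $\mathcal R_T(\mathcal G_\sigma)/\log T$ equal*

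$$(1+o(1))\,\frac{c_0}{2\sigma\log(1/\sigma)}.$$

**Proof** Put $\Lambda=\log(1/\sigma)$, $m=\langle w,x\rangle$ and $p=1/(1+e^m)$. Then $\lambda=\sigma w-px$ and $H=\sigma I+p(1-p)xx^\top$.

For a balanced distribution, Definition 1 with $v=0$ gives $\mathbb E[pm]\ge0$. Since $pm\le c_0$, we get $\mathbb E[p\,\mathbf 1\{m<-a\}]\le c_0/a$ for every $a>0$. When $m\ge-a$ we have $p^2\le e^ap(1-p)$. Consequently

$$\bar\Sigma\preceq\mathbb E[p^2xx^\top]\preceq e^a\bar H+\Sigma',\qquad\Sigma'\succeq0,\quad\operatorname{tr}\Sigma'\le c_0/a.$$

By Eq. (3), $\kappa\le ne^a/2+c_0/(2\sigma a)$. Choosing $a=\Lambda-2\log\Lambda$ and applying Thm. 1 gives the upper bound.

For the lower bound we use three instances, in the spirit of [8]. Let $w=\Lambda^2e_1$ and let $m_0$ attain $c_0$. Give probability $q/2$ to each of the instances $-\Lambda^{-1}e_1\pm\sqrt{1-\Lambda^{-2}}\,e_2$, and probability $1-q$ to $m_0\Lambda^{-2}e_1$. The mean gradient vanishes for

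$$q=\frac{c_0-\sigma\Lambda^4}{c_0+\Lambda/(1+\sigma)}=(1+o(1))\frac{c_0}\Lambda.$$

By symmetry $\bar H$ is diagonal. We have $\bar H_{22}\le\sigma(1+q)$ and $\bar\Sigma_{22}=q(1-\Lambda^{-2})/(1+\sigma)^2$. Repeating this distribution gives

$$\kappa(w)\ge\frac{\bar\Sigma_{22}}{2\bar H_{22}}\ge(1-o(1))\frac{c_0}{2\sigma\Lambda}.$$

At this $w$, the vectors $px$ include $c_0\Lambda^{-2}e_1$ and $\pm e_i/2$ for $i\ge2$. For small $\sigma$, their convex hull contains $\sigma w$ in its interior. Hence $w$ is regular and Thm. 2 applies. ■

## A Technical Lemmas and Proofs

**Proof of Lemma 1** The set of distributions on the compact set $J$ is weakly compact. The conditions in Definition 1 are jointly closed in $w$, $\epsilon$ and the distribution, and the value is continuous in the distributions. Therefore $\Gamma_T(w,\epsilon)$ is attained and is upper semicontinuous.

Fix $(w,\epsilon)$ for which an $\epsilon$-balanced distribution exists. We claim that for all positive integers $M$ and $N$,

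$$|\Gamma_{MN}-\Gamma_M-\Gamma_N|\le C.\tag{11}$$

Cut a sequence of $MN$ pairs into $N$ consecutive groups of length $M$. Let $(H_k',\Sigma_k')$ be the average of group $k$, and let $A_k'=H_1'+\dots+H_k'$.

For $t$ in group $k\ge2$ we have $|\bar A_t-MA_k'|\le\beta M$, and both matrices are at least $\mu M(k-1)I$. The contribution of this group thus differs from $\frac12\operatorname{tr}((A_k')^{-1}\Sigma_k')$ by at most $C/k^2$. Up to an error of $C$, the value of the long sequence is the value of its first group plus the value of the averaged sequence.

The uniform mixture of the distributions in group $k$ is $\epsilon$-balanced. Its mean curvature is $H_k'$ and its covariance is at least $\Sigma_k'$. This proves $\Gamma_{MN}\le\Gamma_M+\Gamma_N+C$.

Conversely, let the first group be optimal for length $M$. Let group $k\ge2$ repeat the $k$th pair of an optimal sequence of length $N$. The averaged sequence differs from this optimal sequence only in its first pair, which changes the value by at most $\sum_kC/k^2$. This proves Eq. (11).

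Put $a_k=\Gamma_{2^k}$. By Eq. (11), $a_k+C$ is subadditive and $a_k-C$ is superadditive. Fekete's lemma gives a limit $a=\lim a_k/k$ with $|a_k-ak|\le C$. Since $0\le\Gamma_t-\Gamma_{t-1}\le C/t$, we obtain $|\Gamma_T-\kappa(w,\epsilon)\log T|\le C$ for all $T$.

Thus $\kappa(w,\epsilon)$ is a uniform limit of upper semicontinuous functions and is itself upper semicontinuous. It is also nondecreasing in $\epsilon$. The remaining claims follow from the compactness of $S$. ■

**Proof of Lemma 5** The gradients are $\beta$-Lipschitz. By regularity we can therefore choose $r$ so that two properties hold whenever $|w-w^\circ|\le r$. First, $S$ contains the ball of radius $r$ about $w$. Second, the convex hull of the gradients at $w$ contains the ball of radius $r$ about $0$. The first property gives $|\mathbb E_P\lambda|\le\epsilon/r$.

By Carathéodory's theorem, we may replace $P$ by a finitely supported distribution with the same means of $|w'-w|$, $\lambda$, $\lambda\lambda^\top$ and $H$. Since $\mathcal G$ is compact, each atom comes from some $g\in\mathcal G$ and some $w'\in S$.

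Evaluate each such $g$ at $w$ instead of $w'$. The first two moments of $\lambda$ change by at most $C\epsilon$. The mean of $H$ changes by at most $\mathbb E\,\omega(|w'-w|)\le\omega(\epsilon)$.

The new mean gradient $b$ satisfies $|b|\le C\epsilon$. If $b\ne0$, mix in a finitely supported distribution with mean gradient $-rb/|b|$, giving it weight $|b|/(r+|b|)$. The mean gradient becomes zero, and the pair changes by at most $C\epsilon$. ■

## B Proof of Theorem 3

Constant sequences give $\kappa\ge\kappa_{\rm iid}$. Every balanced pair satisfies $\bar\Sigma\preceq2\kappa_{\rm iid}\bar H$, so Eq. (3) gives $\kappa\le n\kappa_{\rm iid}$.

For the example, let $1/\nu$ be a large integer and let $\tau>0$. Define $h_{kj}$ to be $\nu$ if $k<j$, $1$ if $k=j$, and $1/\nu$ if $k>j$. On $S=[-1,1]^n$ consider the $2n$ losses

$$g_{k,\pm}(w)=\pm w_k+\sum_{j=1}^n\Big(\frac{w_j^2}{2\nu}-\Big(\frac1\nu-h_{kj}\Big)\tau^2\log\cosh\frac{w_j}\tau\Big).$$

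The Hessian of $g_{k,\pm}$ is diagonal. Its $j$th entry lies in $[h_{kj},1/\nu]$ and equals $h_{kj}$ at the origin. In each coordinate, the gradient is within $\tau/\nu$ of $w/\nu\pm e_k$.

*A single distribution.* Consider any $w$ and any distribution on these losses, and let $p_k$ be the probability of index $k$. Then $\bar\Sigma_{jj}\le(\sqrt{p_j}+\tau/\nu)^2$ and $\bar H_{jj}\ge\sum_kp_kh_{kj}\ge\nu$. As $\tau\to0$, uniformly in $w$ and the distribution,

$$\operatorname{tr}(\bar H^{-1}\bar\Sigma)\le\sum_j\frac{p_j}{\sum_kp_kh_{kj}}+o(1).$$

Fix $j$ and put $a=\sum_{k<j}p_k$, $p=p_j$ and $b=\sum_{k>j}p_k$. Since $a+p+b=1$,

$$(\nu a+p+b)(\nu a+\nu p+b)=\nu^2a+\nu p+b-(1-\nu)^2ab.$$

With $\phi(x)=x/(\nu+(1-\nu)x)$, it follows that

$$\frac{p_j}{\sum_kp_kh_{kj}}=\frac{\nu p}{\nu^2a+\nu p+b}\le\frac{\nu p}{(\nu a+p+b)(\nu a+\nu p+b)}=\phi(b+p)-\phi(b).$$

The sum over $j$ telescopes to $\phi(1)-\phi(0)=1$. Thus $\kappa_{\rm iid}\le\frac12+\epsilon$ when $\tau$ is small enough, given $\nu$.

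*A cycle of distributions.* The gradients at the origin are $\pm e_k$, so the origin is regular. The uniform distribution on $\{g_{k,+},g_{k,-}\}$ is balanced there, with pair $(\operatorname{diag}(h_{k1},\dots,h_{kn}),e_ke_k^\top)$.

In cycle $m=1,2,\dots$, use these distributions in the order $k=1,\dots,n$, each for $N=\nu^{-2m}$ rounds. When the turn of index $j$ begins, the $j$th diagonal entry of $\bar A_t$ is at most $3nN\nu$. Indeed, the current cycle has contributed at most $nN\nu$, and earlier cycles at most $2nN\nu$. This turn therefore adds at least

$$\frac12\sum_{i=1}^N\frac1{3nN\nu+i}\ge\frac12\log\frac1{4n\nu}$$

to the value. After $m$ cycles, $\log T=2m\log(1/\nu)+O(1)$. Hence

$$\kappa(0)\ge\frac n4\cdot\frac{\log(1/(4n\nu))}{\log(1/\nu)}.$$

This bound does not depend on $\tau$, and it exceeds $n/4-\epsilon$ for small $\nu$. Choose $\nu$ first and then $\tau$, and apply Thm. 2. ■
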